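# Hidden causes in factored spaces: What one generic distribution reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract variables are often discovered as hidden variables that make many observations independent. Factored space models describe them as deterministic functions of independent background variables. We determine how the two descriptions are related. Take any number of variables on a finite factored space, condition on any event, and suppose that in one generic factorizing distribution they form an exact mixture of $r$ product distributions. We prove that, after at most $r^{O(r)}$ variables are set aside, the mixture comes from a pointwise identity on the space. The identity has at most $r$ terms. Each is built from structurally independent variables, and each observed variable enters it with a coefficient $0$, $1$ or $-1$. No identifiability assumption is needed. The case $r=1$ is the strong completeness of structural independence. For $r\ge2$, the identity can express a common cause, but also an exclusion or a parity constraint that imitates one. We obtain a deterministic common cause with $r$ values in two situations: when the mixture exists in every factorizing distribution, setting aside at most $20r(r-1)$ variables, and when there is no conditioning and each variable depends on at most $d$ factors, setting aside at most $4r^5d$. In general, setting variables aside is unavoidable.

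## 1 Introduction

A causal model at a high level of abstraction needs variables, and these are rarely given. A common way to find them is to look for a hidden variable with few states that makes many observations independent. One then hopes that this variable is a feature of the underlying system.

Factored spaces give this hope a precise meaning. In the framework of Garrabrant, Mayer, Wache, Lang, Eisenstat and Dell [1], the micro-state is a family of independent background variables, and a variable at any level of abstraction is a function of the micro-state. Their strong completeness theorem shows that an independence which holds on an open set of factorizing distributions has a combinatorial reason.

That theorem requires the conditioning variable to be a function of the micro-state already. A fitted hidden variable is only a way of writing a table of probabilities as a sum. We ask what the existence of such a sum says about the space. Our main contributions are as follows.

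1. **Structural expansions.** These are pointwise identities that extend structural independence to hidden variables.
2. **Completeness from one distribution.** An exact $r$-class mixture in one generic distribution comes from a structural expansion with at most $r$ terms, apart from $r^{O(r)}$ exceptional variables (Theorem 6.1). The bound does not depend on the size of the space or the number of variables.
3. **Conditions for a true common cause.** Apart from boundedly many variables, the hidden variable can be taken to be a function of the micro-state if the mixture exists in all factorizing distributions (Theorem 6.6). One generic distribution suffices if there is no conditioning and histories have bounded size (Theorem 6.8).

**Overview.** Section 2 reviews related work. Section 3 gives two mixtures that have no small common cause. Section 4 contains the definitions, and Section 5 relates them to Bayesian networks. Section 6 proves the theorems from lemmas whose proofs are in the appendix. Section 7 discusses limitations.

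## 2 Related work

### 2.1 Factored spaces and abstraction

Garrabrant [2] proved the first soundness and completeness theorem for structural independence by factoring the polynomials of events. We use these polynomials too. The closest result to ours is strong completeness [1, Proposition 6.6], which treats a single class. Mayer [3] extends the theory to general random elements. In these works the conditioning variable is given, as is the map between levels in causal abstraction [4].

### 2.2 Identifying hidden variables

Kruskal's theorem [5] and its descendants [6, 7] say when a mixture of product distributions is unique. Natural latents [8] address when the hidden variables of two models of one distribution determine each other. Neither line of work relates the hidden variable to a micro-state. We use the splitting theorem of Lovitz and Petrov [7] as a tool.

The nearest graphical analog of our theorem is trek separation [9], which explains generic rank constraints between nodes of linear models. Tensor rank conditions for nodes of discrete models appear in [10]. Our variables are arbitrary functions of the micro-state.

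### 2.3 Boolean functions with short expansions

Our theorem resembles Cohen's idempotent theorem [11], in that taking only the values $0$ and $1$ forces an expansion to be combinatorial. A difficulty here is that each term groups the factors differently, as in the depth-four circuits of [12]. We eliminate terms in the manner of Wronskian arguments [13], and then use heights of algebraic numbers, including Schinzel's gap for totally real numbers [14]. Our lower bound was suggested by the unbounded partition rank of the determinant [16].

## 3 Hidden classes need not be values of a variable

We give two examples, using terms defined in Section 4. Both use the following fact. If $X_j$ is a function of factor $j$ and is not constant on an event $E$, then $j$ belongs to the history of $X_j$ given $E$.

**Exclusion.** Let $V,X_1,\dots,X_m$ be binary factors. Let $C$ be the event that $V=1$ holds exactly when all $X_j$ are $0$. Then
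$$1_C=(1-V)+(2V-1)\prod_j(1-X_j).$$
Whenever $P(V=1)>1/2$, the law of $X$ given $C$ is therefore a mixture of two product distributions.

Let $e_j\in C$ be the point whose only nonzero coordinate is $X_j$. An event on which $X_j$ and $X_{j'}$ have disjoint histories cannot contain both $e_j$ and $e_{j'}$ without containing the zero point, which is outside $C$. So a variable that makes all $X_j$ structurally independent needs at least $m$ values.

**Parity.** Let factor $j$ be a pair $(X_j,\sigma_j)\in\{0,1\}\times\{\pm1\}$, and let $C=\{\prod_j\sigma_j=1\}$. Then
$$1_C=\tfrac12+\tfrac12\prod_j\sigma_j .$$
If $P_j(x,+1)>P_j(x,-1)$ for all $j$ and $x$, we again get a mixture of two product distributions.

Suppose that the $X_j$ have disjoint histories given $E\subseteq C$. For each $j$, either $X_j$ is constant on $E$, or its history is nonempty and the product of the signs in that history is constant on $E$. Hence $E$ occupies at most a fraction $2^{-m}$ of the space, and at least $2^{m-1}$ values are needed.

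In both examples the mixture persists on an open set of distributions. A completeness theorem must therefore allow negative weights and signs.

## 4 Hidden causes in factored spaces

We recall the setting of [1]. A *factored space* is a finite product $\Omega=\prod_{i\in I}\Omega_i$ of nonempty finite sets, and a *variable* is a function on $\Omega$. We write $\Delta^\otimes$ for the set of product distributions $P=\bigotimes_iP_i$.

The *history* $\mathcal H(X\mid E)$ is the smallest $J\subseteq I$ such that $E$ is the product of its projections to $J$ and $I\setminus J$, and $X$ is a function of $\omega_J$ on $E$. We put $\mathcal H(X)=\mathcal H(X\mid\Omega)$. Variables are *structurally independent* if their histories are disjoint.

**Definition 4.1 (Generic distribution).** We call $P\in\Delta^\otimes$ *generic* if the numbers $P_i(u)$, with one $u$ omitted for each $i$, are algebraically independent over $\mathbb Q$.

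Almost every $P$ is generic, and generic distributions are strictly positive.

### 4.1 Explanations

Fix a nonempty event $C$ and variables $X_1,\dots,X_m$ with finite value sets. We call the $X_j$ *views*. For $S\subseteq[m]$, define the tensor
$$T_S(P)(x)=P(C,\ X_S=x).$$
A *product tensor* is a nonzero tensor $\bigotimes_{j\in S}a_j$. View $j$ *separates* two product tensors if their $j$-th vectors are not proportional.

**Definition 4.2 (Explanation).** A *signed explanation* of $X_S$ with $r$ classes in $P$ expresses $T_S(P)$ as a sum of at most $r$ real product tensors. It is an *explanation* if these tensors are nonnegative.

Thus an explanation exists exactly when the law of $X_S$ given $C$ can be extended by an $r$-state hidden variable that makes the views mutually independent.

### 4.2 Structural causes and expansions

**Definition 4.3 (Structural cause).** A *structural cause* of $X_S$ with $r$ values is a function $Z\colon C\to[r]$ such that, for each value $k$ it takes, the histories $\mathcal H(X_j\mid Z=k)$, $j\in S$, are pairwise disjoint.

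**Definition 4.4 (Structural expansion).** A *structural expansion* of $X_S$ of length $s$ consists of the following variables on $\Omega$, for $k\in[s]$ and $j\in S$: rational *weights* $g_k$, *signs* $\chi_{kj}$ with values in $\{0,1,-1\}$, and *readouts* $Y_{kj}$. We require two things.

1. For each $k$, the variable $g_k$ and the pairs $(\chi_{kj},Y_{kj})$, $j\in S$, are pairwise structurally independent.
2. At every point of $\Omega$ and for every $x$,
$$1_C\,1[X_S=x]=\sum_{k=1}^s g_k\prod_{j\in S}\chi_{kj}\,1[Y_{kj}=x_j].\tag{1}$$

No distribution occurs in this definition. Both examples of Section 3 are expansions of length two with $Y_{kj}=X_j$.

**Lemma 4.5.** *A structural cause with $r$ values gives a structural expansion of length at most $r$ whose weights and signs lie in $\{0,1\}$.*

*Proof.* The event $\{Z=k\}$ is the product of its projections to the disjoint histories and to the remaining factors. Let $\chi_{kj}$ and $g_k$ be the indicators of these projections. Let $Y_{kj}$ be a function of the factors in $\mathcal H(X_j\mid Z=k)$ that equals $X_j$ on $\{Z=k\}$. ∎

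## 5 Bayesian networks and structural expansions

The construction in [1, Section 5.2] turns a Bayesian network into a factored space with one factor for each row of each probability table. Generic tables give a generic distribution. Our results therefore apply to arbitrary functions of the nodes of a generic Bayesian network, conditioned on any event. The variables they produce are functions of these factors, and need not be functions of the nodes.

For a star network with center $Z$, the construction gives independent potential outcomes $Y_{kj}$ with $X_j=Y_{Z,j}$. Our main theorem recovers this form from a single distribution, without assuming any graph.

**Corollary 5.1 (Potential outcomes).** *Suppose that $X$ has an explanation with $r$ classes in one generic distribution. Then there are a set $S$ omitting at most $r^{O(r)}$ views, a function $Z\colon C\to[r]$, and variables $Y_{kj}$ such that $X_j=Y_{Z,j}$ on $C$ for all $j\in S$. For each $k$, the variables $Y_{kj}$ are pairwise structurally independent.*

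*Proof.* Take the expansion from Theorem 6.1. For $\omega\in C$ and $x=X_S(\omega)$, some term of (1) is nonzero. Let $Z(\omega)$ be its index. ∎

Unlike in the star network, $Z$ and $C$ may depend on the potential outcomes. Identity (1) constrains how they do so.

## 6 Soundness and completeness of structural expansions

### 6.1 Main theorem

**Theorem 6.1 (Soundness and completeness).** *There is a function $e$ with $e(1)=0$ and $e(r)\le r^{O(r)}$ such that the following holds for every factored space, nonempty event $C$ and family of views $X$.*

1. *If $X_S$ has a structural expansion of length at most $r$, then it has a signed explanation with $r$ classes in every $P\in\Delta^\otimes$.*
2. *If $X$ has a signed explanation with $r$ classes in one generic $P$, then $X_S$ has a structural expansion of length at most $r$ for some $S$ omitting at most $e(r)$ views. The variables $2^{r-1}g_k$ take integer values bounded in terms of $r$ alone.*

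*If we start in part 2 from an explanation, then the expectations under $P$ of the terms of (1) are its classes, marginalized to $S$, with proportional classes added together.*

We encode the views by the polynomial
$$f_S=\sum_{\omega\in C}\ \prod_{i\in I}p_{i,\omega_i}\prod_{j\in S}z_{j,X_j(\omega)} .$$
Its indeterminates come in *groups* $p_i$ and $z_j$. A *form* is a polynomial that is homogeneous and linear in each group it involves. Factors of a nonzero form are forms on disjoint sets of groups, so their coefficients multiply without any summation. Substituting $p_i=P_i$ in a form $f$ gives a tensor $f(P)$. In particular $f_S(P)=T_S(P)$.

**Definition 6.2 (Decomposition).** A *$D$-decomposition* is an identity $f_S=f_1+\dots+f_s$ between nonzero real forms on the same groups, with $s\le r$, such that:

- (a) $f_k=G_k\prod_{j\in S}A_{kj}$, where $A_{kj}$ is irreducible and involves $z_j$;
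- (b) for $k\ne l$, the forms $A_{kj}$ and $A_{lj}$ are non-proportional for at least $D$ views $j$;
- (c) every automorphism of $\mathbb C$, acting on coefficients, permutes the $f_k$.

We record three consequences.

First, by (c), the coefficients of the $f_k$ generate a totally real number field $K$. We scale each $A_{kj}$ to have a coefficient equal to $1$. Its coefficients are then ratios of coefficients of $f_k$, and so lie in $K$.

Second, non-proportional $A_{kj}$ and $A_{lj}$ remain non-proportional over $\mathbb R(p)$, by irreducibility. Hence at every generic $P$ the $f_k(P)$ are product tensors, separated by the views in (b).

Third, suppose that the $f_k$ satisfy (a) and have all coefficients in $\{0,1\}$. Then they are the polynomials of events $C_k$ that partition $C$. By (a), each $C_k$ is a Cartesian product on which $X_j$ is a function of the factors involved in $A_{kj}$. So the $C_k$ are the level sets of a structural cause.

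The proof of Theorem 6.1 rests on three lemmas.

**Lemma 6.3 (From one distribution to a decomposition).** *Let $D\ge3r$. If $X$ has a signed explanation with $r$ classes in a generic $P$, then $f_S$ has a $D$-decomposition for some $S$ omitting at most $(r-1)D$ views. For an explanation, the $f_k(P)$ are its marginalized classes, with proportional ones added together.*

Call $A_{kj}$ *simple* if it can be written as $\sum_u\chi(u)\,p^u z_{j,Y(u)}$ with $\chi(u)\in\{0,1,-1\}$. Here $p^u$ runs over the monomials in the groups $p_i$ that it involves.

**Lemma 6.4 (Almost all views are simple).** *There is $b(r)\le r^{O(r)}$, for $r\ge2$, such that in every $20r$-decomposition at most $b(r)$ views $j$ have a form $A_{kj}$ that is not simple.*

**Lemma 6.5 (Weights).** *If all $A_{kj}$ in a $20r$-decomposition are simple, then the coefficients of $2^{r-1}G_k$ are integers bounded in terms of $r$.*

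Lemma 6.3 is proved in Appendix A.2. Lemma 6.4 is the main step. We isolate one term $f_k$ using only $r-1$ views. This bounds the height of $f_k$ by the heights of a few factors, while that height is also at least the sum of the heights of all its factors. The details, and the proof of Lemma 6.5, are in Appendices A.3 and A.4.

*Proof of Theorem 6.1.* For part 1, take expectations in (1). Variables with disjoint histories are mutually independent, so each term becomes a product tensor or zero.

For part 2 with $r=1$, Lemma 6.3 omits no view and gives $f_1=f_S$. The third consequence above and Lemma 4.5 finish the proof.

For $r\ge2$, apply Lemma 6.3 with $D=20r+b(r)$. Remove the exceptional views of Lemma 6.4 by setting all their indeterminates to $1$, absorbing the resulting factors into $G_k$, and discarding zero terms. This leaves a $20r$-decomposition in which all $A_{kj}$ are simple. At most $e(r)=rD$ views have been omitted. Comparing coefficients gives (1), and Lemma 6.5 gives the claim about the weights. The last sentence of the theorem follows from that of Lemma 6.3. ∎

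### 6.2 Extension: Structural causes

In Section 3, a class stops being nonnegative when the distribution moves far enough. If the mixture never fails, it has a deterministic cause.

**Theorem 6.6 (Mixtures in all distributions).** *If $X$ has an explanation with $r$ classes in every $P\in\Delta^\otimes$, then $X_S$ has a structural cause with $r$ values for some $S$ omitting at most $20r(r-1)$ views.*

Nonnegativity by itself would allow a micro-state to be shared fractionally between classes. The next lemma, proved in Appendix A.4, rules this out.

**Lemma 6.7.** *If the terms of a $20r$-decomposition have nonnegative coefficients, then these coefficients lie in $\{0,1\}$.*

*Proof of Theorem 6.6.* Apply Lemma 6.3 with $D=20r$. At any generic $P$, compare $\sum_kf_k(P)$ with an explanation of $X_S$. By Lemma A.1(ii), each $f_k(P)$ is a sum of classes of that explanation, so it is nonnegative. By continuity the same holds at point masses, so $f_k$ has nonnegative coefficients. Lemma 6.7 now yields a structural cause. ∎

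The examples of Section 3 also involve a condition on many factors at once. Without such conditions, one distribution is enough.

**Theorem 6.8 (Short histories).** *Let $C=\Omega$, $d\ge1$, and $|\mathcal H(X_j)|\le d$ for all $j$. If $X$ has an explanation with $r$ classes in one generic distribution, then $X_S$ has a structural cause with $r$ values for some $S$ omitting at most $4r^5d$ views.*

Finally, Theorems 6.1 and 6.6 cannot hold without exceptions.

**Proposition 6.9.** *For every $r\ge2$ there are views and an event with an explanation with $r$ classes in every $P\in\Delta^\otimes$, such that any $S$ for which $X_S$ has a structural expansion of length at most $r$ omits at least $\lfloor r/2\rfloor$ views.*

These two results are proved in Appendices A.5 and A.6.

## 7 Discussion and conclusion

A finite hidden variable found in a generic distribution reflects combinatorial structure in the space. Apart from boundedly many views, each class assigns separate sources of randomness to separate views, and this assignment is the same in all distributions. The structure need not be a common cause, because classes can cancel. The theorem limits what a single view contributes to such a cancellation: it can exclude some of its inputs, and it can contribute a sign.

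Our results concern exact mixtures on finite spaces, and genericity excludes tied parameters such as identically distributed factors. We do not know an approximate version. The optimal number of exceptions in Theorem 6.1 lies between $\lfloor r/2\rfloor$ and $r^{O(r)}$. The only superpolynomial loss in our proof is in the real case of Lemma A.2.

## A Proofs for Section 6

### A.1 Sums of product tensors

A family of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in $0$. Every finite family is a union of connected components whose spans form a direct sum.

We use the following result [7, Theorem 4]. Over any field, a connected family of at least two product tensors with at least two views satisfies $\sum_j(d_j-1)<\dim\operatorname{span}$, where $d_j$ is the dimension spanned by the $j$-th vectors.

**Lemma A.1.** *The following hold over any field.*

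*(i) A family of $n$ product tensors with sum zero can be divided into parts with sum zero, such that two members of one part are separated by at most $n-2$ views.*

*(ii) Let $t_1+\dots+t_s=t'_1+\dots+t'_{s'}$ be sums of product tensors with $s,s'\le r$. Suppose that the $t_k$ are pairwise separated by at least $2r$ views. Then the $t_k$ are sums of disjoint nonempty subfamilies of the $t'_l$. If $s'\le s$, the two families agree up to order.*

*Proof.* Part (i) is immediate with fewer than two views. Otherwise take the connected components. Each sums to zero, so its span has dimension at most $n-1$, and $\sum_j(d_j-1)\le n-2$. For (ii), apply (i) to the $t_k$ and the $-t'_l$. No part can contain two of the $t_k$. ∎

### A.2 Proof of Lemma 6.3

While two classes are separated by fewer than $D$ views, marginalize those views, add the two classes, and discard zero terms. Each round reduces the number of terms. We end with a set $S$ omitting at most $(r-1)D$ views, and with $T_S(P)$ written as a sum of $s\le r$ product tensors that are pairwise separated by at least $D$ views.

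Consider the set of all $Q\in\Delta^\otimes$ for which $T_S(Q)$ has such an expression with $s$ terms. By Lemma A.1(ii) the terms are unique. List them lexicographically as $t_1(Q),\dots,t_s(Q)$. The set and these maps are semialgebraic over $\mathbb Q$. By quantifier elimination and cell decomposition [17], the boundary of the set and the discontinuities of the maps lie in the zero set of a nonzero rational polynomial in the free coordinates of $Q$.

Since $P$ is generic, the $t_k$ are thus defined and continuous on a neighborhood $\mathcal N=\prod_i\mathcal N_i$ of $P$, with each $\mathcal N_i$ convex and open in its simplex. Shrink $\mathcal N$ so that $t_k(Q)$ and $t_l(Q')$ are separated by at least $D$ views whenever $k\ne l$ and $Q,Q'\in\mathcal N$.

Let $Q,Q'\in\mathcal N$ differ in one factor, and let $Q''=(1-\lambda)Q+\lambda Q'$ with $0<\lambda<1$. Then $Q''\in\mathcal N$, and
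$$\sum_k\big[(1-\lambda)t_k(Q)+\lambda t_k(Q')-t_k(Q'')\big]=0 .$$
There are $3s\le D$ tensors here, so no part in Lemma A.1(i) involves two indices $k$. Hence each bracket vanishes, and $t_k$ is affine in each $Q_i$. Choose a basis of $\mathbb R^{\Omega_i}$ inside each $\mathcal N_i$ and interpolate. This gives real forms $f_k$ with $f_k(Q)=t_k(Q)$ on $\mathcal N$, and they sum to $f_S$.

The $2\times2$ minors of all flattenings of $f_k$ vanish on $\mathcal N$. They are homogeneous in each $p_i$, so they vanish identically. Thus $f_k$ is a product tensor over $\mathbb R(p)$, and Gauss's lemma gives (a). Separation at $P$ gives (b), as well as separation over $\mathbb C(p)$. An automorphism $\sigma$ of $\mathbb C$ fixes $f_S$, so $\sum_k\sigma f_k=\sum_kf_k$. Lemma A.1(ii) over $\mathbb C(p)$ gives (c). ∎

### A.3 Isolating one term

Give every group a primed copy, and let $\tau_\gamma$ exchange the group $\gamma$ with its copy. Let $\Gamma_{kj}$ be the set of groups involved in $A_{kj}$. Define
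$$\Delta_{klj}=A_{kj}\,\tau A_{lj}-A_{lj}\,\tau A_{kj},\qquad\text{where }\ \tau=\prod_{\gamma\in\Gamma_{kj}\cap\Gamma_{lj}}\tau_\gamma .$$
In each product the two factors have disjoint indeterminates. Therefore
$$\text{every coefficient of }\Delta_{klj}\text{ has the form }ab-a'b',\tag{2}$$
with $a,a'$ coefficients of $A_{kj}$ and $b,b'$ coefficients of $A_{lj}$.

If the two forms are irreducible and non-proportional, then $\Delta_{klj}\ne0$. Indeed, $A_{kj}$ divides neither $A_{lj}$ nor $\tau A_{kj}$, since the latter does not involve the unprimed $z_j$.

Given an absolute value, let $\|A\|$ be the largest absolute value of a coefficient of $A$. When $\Delta_{klj}\neq0$, put
$$\rho_{klj}=\|A_{kj}\|\,\|A_{lj}\|\,/\,\|\Delta_{klj}\| .$$

**Lemma A.2.** *Consider a field with an absolute value that is non-archimedean or comes from a real embedding. Let $f=\sum_{l\le s}f_l$ be forms on the same groups, with $s\le r$, $f_l=G_l\prod_jA_{lj}$ and $\|f\|\le1$. Fix $k$. For each $l\ne k$ let $V_l$ be a set of $17r$ views with $\Delta_{klj}\neq0$. Then there are $j(l)\in V_l$ with*
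$$\log\|f_k\|\le c+\sum_{l\ne k}\log\rho_{kl\,j(l)} .$$
*Here $c=0$ in the non-archimedean case, and $c=c(r)\le r^{O(r)}$ in the real case.*

*Proof.* We may assume $s\ge2$ and $f_k\ne0$.

*Step 0: Bounding the number of indeterminates.* This step is needed only in the real case. Let $V=\bigcup_lV_l$, and absorb the views outside $V$ into the $G_l$. The *type* of a group records, for each $l$, which set $\Gamma_{lj}$ with $j\in V$ contains it, if any. There are at most $N=(17r^2+1)^r$ types. Merge the groups of each type into one group, whose indeterminates are their joint monomials. This preserves the factorizations and the coefficients of $f$, $f_l$, $A_{lj}$ and $\Delta_{klj}$.

Choose a monomial of largest coefficient in $f_k$ and in each $\Delta_{klj}$ with $j\in V_l$. Keep the indeterminates occurring in these monomials, in both copies, and set all others to zero. The norms of $f_k$ and of these $\Delta_{klj}$ are unchanged, and no other norm increases. So it suffices to treat the restricted forms, which have at most $n_0=2N(34r^2+1)$ indeterminates.

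Gelfond's inequality [18, Lemma 1.6.11] says that the norm of a product differs from the product of the norms by a factor of at most $2^\delta$, where $\delta$ is the sum of the partial degrees of the product. All products below have partial degrees at most $2r$, and all sums have at most $2^r$ terms. Put $\Lambda=2^{2rn_0}$. Then norms of products are multiplicative up to a factor $\Lambda$, and the norm of a sum is at most $\Lambda$ times that of its largest term.

In the non-archimedean case both statements hold with $\Lambda=1$, by Gauss's lemma and the ultrametric inequality.

*Step 1: One group detects the difference.* Fix $l\neq k$ and $j\in V_l$, and write $A=A_{kj}$ and $B=A_{lj}$. Let $\gamma_1,\dots,\gamma_t$ be their common groups, and put $W_\gamma=A\,\tau_\gamma B-B\,\tau_\gamma A$.

Let $A_a$ and $B_a$ be the images of $A$ and $B$ under $\tau_{\gamma_1}\cdots\tau_{\gamma_a}$, and let $E_a=AB_a-A_aB$. Then $E_0=0$, $E_t=\Delta_{klj}$, and
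$$B_{a-1}E_a=B_aE_{a-1}+B\,(A_{a-1}B_a-A_aB_{a-1}).$$
The last bracket is $W_{\gamma_a}$ with indeterminates renamed, and all $B_a$ have the same nonzero norm. Hence $\|E_a\|\le\Lambda^3\max(\|E_{a-1}\|,\|W_{\gamma_a}\|)$. So some common group $\gamma(l,j)$ satisfies
$$\|W_{\gamma(l,j)}\|\ge\Lambda^{-3N}\|\Delta_{klj}\| .\tag{3}$$

*Step 2: Choosing views that do not interfere.* Choose $j(l)\in V_l$ uniformly and independently, and put $\gamma(l)=\gamma(l,j(l))$. Call a pair $l\neq l'$ *bad* if
$$j(l)=j(l'),\quad\text{or}\quad\gamma(l')\in\Gamma_{l\,j(l)},\quad\text{or}\quad\gamma(l)\in\Gamma_{l'j(l')} .$$
For fixed $l$ the sets $\Gamma_{lj}$ are disjoint, so a pair is bad with probability at most $3/(17r)$. This event is independent of the events for all disjoint pairs, which leaves fewer than $2r$ others. Since $\mathrm e\cdot\frac3{17r}\cdot2r<1$, the symmetric Lovász local lemma [19] gives a choice with no bad pair.

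Write $A^l=A_{k\,j(l)}$, $B^l=A_{l\,j(l)}$ and $\tau_l=\tau_{\gamma(l)}$, and let $W^l$ be the polynomial in (3). For $l'\ne l$, the group $\gamma(l')$ occurs in none of $A^l$, $B^l$, $W^l$.

*Step 3: Elimination.* Define $L_l\varphi=B^l\,\tau_l\varphi-(\tau_lB^l)\,\varphi$. By Step 2 these operators commute. Also $L_lf_l=0$, because $\gamma(l)$ occurs in $f_l$ only through the factor $B^l$. Let $L=\prod_{l\neq k}L_l$ and write $f_k=R\prod_{l\ne k}A^l$. Then
$$Lf=Lf_k=\pm R\prod_{l\neq k}W^l .$$
Expanding the left side gives $\|Lf\|\le\Lambda^2\prod_l\|B^l\|$. The right side has norm at least $\Lambda^{-1}\|f_k\|\prod_l\|W^l\|/\|A^l\|$. Together with (3), this proves the lemma with $c=(3+3Nr)\log\Lambda$. ∎

### A.4 Heights

For a place $v$ of $K$, let $|\cdot|_v$ extend the usual real or $\ell$-adic absolute value, and let $n_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The weights of the real places sum to $1$. The product formula says that $\sum_vn_v\log|\alpha|_v=0$ for $\alpha\ne0$.

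The *height* of a nonzero polynomial is $h(A)=\sum_vn_v\log\|A\|_v$; see [18]. It is nonnegative and invariant under scaling. It is additive over factors with disjoint indeterminates, so
$$\sum_jh(A_{kj})\le h(f_k).\tag{4}$$

For each $k\ne l$, fix a set $S_{kl}$ of exactly $20r$ views as in Definition 6.2(b). Put $\varepsilon_v(k,l,j)=\log\rho_{klj}$ at finite places, and $\varepsilon_v(k,l,j)=\log(2\rho_{klj})$ at real places. By (2), $\varepsilon_v\ge0$.

At each place, apply Lemma A.2 with $V_l$ the $17r$ views of $S_{kl}$ with smallest $\varepsilon_v$. Each of these values is at most the average of the other $3r$. Hence
$$\log\|f_k\|_v\le c_v+\frac1{3r}\sum_{l\ne k}\ \sum_{j\in S_{kl}}\varepsilon_v(k,l,j),\tag{5}$$
where $c_v=0$ at finite places and $c_v=c(r)$ at real places.

**Proof of Lemma 6.4.** For each view $j$, introduce an indeterminate $\hat z_{j,t}$ for every function $t$ from the values of $X_j$ to $\{0,1,-1\}$. Substitute $z_{j,x}=\sum_tt(x)\hat z_{j,t}$, and mark the resulting forms with hats.

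The coefficients of $\hat f_S$ are the numbers $1_C(\omega)\prod_jt_j(X_j(\omega))$, so $\|\hat f_S\|_v\le1$ at every place. The functions $t$ include the indicators of single values. Hence $\hat A_{kj}$ is still linear in $\hat z_j$ with coprime coefficients, and so irreducible, and non-proportional forms stay non-proportional. Thus (4) and (5) hold for the hatted forms.

Since $h(\hat\Delta_{klj})\ge0$, we have
$$\sum_vn_v\,\varepsilon_v(k,l,j)\le h(\hat A_{kj})+h(\hat A_{lj})+\log2 .$$
Let $M=\max_kh(\hat f_k)$. Summing (5) over all places with weights $n_v$ and using (4) gives
$$M\le c(r)+\tfrac23M+\tfrac{20}3r\log2,\qquad\text{so}\qquad M\le3c(r)+14r .$$

We next prove a weak form of Schinzel's gap, by a product-formula argument in the style of [15]. Suppose that $\alpha\neq\pm1$ is a ratio of two nonzero coefficients of $\hat A_{kj}$. Put $\mu_v=\max(|\alpha|_v,|\alpha|_v^{-1})$. Then $\sum_vn_v\log\mu_v\le2h(\hat A_{kj})$. At finite places $|\alpha-\alpha^{-1}|_v\le\mu_v^2$. At real places $|\alpha-\alpha^{-1}|_v=\mu_v-\mu_v^{-1}\le\mu_v^2/2$. The product formula for $\alpha-\alpha^{-1}$ gives
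$$h(\hat A_{kj})\ge\tfrac14\log2>\tfrac16 .$$
By (4), this happens for at most $b(r)=\lceil6r(3c(r)+14r)\rceil$ pairs $(k,j)$.

For every other pair, all coefficients of $\hat A_{kj}$ lie in $\{0,1,-1\}$, because one of them is $1$. If $a(u,x)$ is the coefficient of $p^uz_{j,x}$ in $A_{kj}$, these coefficients are the sums $\sum_xt(x)a(u,x)$. So each $a(u,x)$ lies in $\{0,1,-1\}$. For each $u$ at most one of them is nonzero, since otherwise some $t$ would give the sum $2$. Thus $A_{kj}$ is simple. ∎

**Proof of Lemma 6.5.** An automorphism of $\mathbb C$ fixes every simple form. If it sends $f_k$ to $f_l$, unique factorization makes $A_{kj}$ and $A_{lj}$ proportional for all $j$, so $k=l$. Hence $K=\mathbb Q$.

Simple forms have norm $1$ at every place. By (2), a nonzero $\Delta_{klj}$ has a coefficient in $\{\pm1,\pm2\}$. So $\rho_{klj}\le2$ at the prime $2$, and $\rho_{klj}\le1$ at all other places. Lemma A.2 bounds $\|G_k\|_v=\|f_k\|_v$ by $2^{r-1}$ at the prime $2$, by $1$ at odd primes, and by $\exp c(r)$ at the real place. ∎

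**Proof of Lemma 6.7.** The coefficients of the $f_k$ lie in $[0,1]$, because they are nonnegative and sum to those of $f_S$. By (c), the same holds under every real embedding of $K$. Put
$$H_k=\sum_{v\text{ finite}}n_v\log\|f_k\|_v .$$
Then $H_k\ge h(f_k)\ge0$.

The coefficients of the $A_{kj}$ are also nonnegative under every embedding. So (2) gives $\rho_{klj}\ge1$ at real places, and hence
$$\sum_{v\text{ finite}}n_v\,\varepsilon_v(k,l,j)\le h(A_{kj})+h(A_{lj}).$$
Summing (5) over the finite places and using (4) gives $\max_kH_k\le\frac23\max_kH_k$. So every $H_k$ is $0$.

Let $\alpha$ be a nonzero coefficient of $f_k$. The product formula gives
$$0\le H_k+\sum_{v\text{ real}}n_v\log|\alpha|_v .$$
No term of the last sum is positive, so all vanish. Thus $\alpha=1$. ∎

### A.5 Proof of Theorem 6.8

Apply Lemma 6.3 at the given $P$ with $D=4r^4d$. Let $J_{kj}$ be the set of factors involved in $A_{kj}$. Choose $S_0\subseteq S$ with $|S_0|\le r^3$ that contains $2r$ separating views for each pair of terms. Put $J_0=\mathcal H(X_{S_0})$, so that $|J_0|\le r^3d$.

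Let $S_0\subseteq S_1\subseteq S$ and $i\notin\mathcal H(X_{S_1})$. For $Q$ near $P$, the marginals of the $f_k(Q)$ on $S_1$ are nonzero and pairwise separated by $2r$ views. Their sum does not depend on $Q_i$. By Lemma A.1(ii) and continuity, neither does any one of them. As they are polynomials, this holds for all $Q$. We use this fact twice.

- With $S_1=S_0$, the total mass $\Phi_k(\omega)$ of $f_k$ at the point mass on $\omega$ depends only on $\omega_{J_0}$.
- With $S_1=S_0\cup\{j\}$, we get $J_{kj}\subseteq J_0\cup\mathcal H(X_j)$. Indeed, for any other $i$, the form $A_{kj}$ is proportional over $\mathbb R(p)$ to its specialization at $p_i=P_i$. Being irreducible, it divides that specialization, so it does not involve $p_i$.

Let $S'$ consist of the views $j\in S$ for which all $J_{kj}$ avoid $J_0$. This removes at most $r^4d$ views, and $|J_{kj}|\le d$ for $j\in S'$.

Let $a_{kj}(\omega)$ be the coefficient vector of $A_{kj}$ at $\omega$. The function $\Phi_k$ is a nonzero product of functions of disjoint sets of factors, and it depends only on $J_0$. So for $j\in S'$ the entries of $a_{kj}(\omega)$ have a constant nonzero sum, which we scale to $1$. Marginalizing to $S'$ gives
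$$\sum_k\Phi_k(\omega)\bigotimes_{j\in S'}a_{kj}(\omega)=\delta_{X_{S'}(\omega)} .\tag{6}$$

Fix $k$ and $\omega_{J_0}$. For each $l\ne k$, choose $r$ views $j\in S'$ that separate $k$ from $l$, such that all chosen views are distinct and all the sets $J_{kj}\cup J_{lj}$ are disjoint. This can be done greedily. Each factor belongs to at most $r$ of the sets $J_{lj}$, so each choice excludes at most $2dr+1$ views, while at least $3r^4d\ge r^2(2dr+1)$ are available.

On each chosen set, pick coordinates with $a_{kj}(\omega)\ne a_{lj}(\omega)$. These vectors have sum $1$, so they are not proportional. Apply Lemma A.1(i) to the at most $r+1$ nonzero tensors in (6). If $\Phi_k(\omega)\ne0$, the $k$-th term shares its part with no other term on the left. It therefore equals the right side, and $\Phi_k(\omega)=1$.

So the $\Phi_k$ take values in $\{0,1\}$ and sum to $1$. By (6), the terms on $S'$ have coefficients in $\{0,1\}$ and define a structural cause. At most $(r-1)D+r^4d\le4r^5d$ views were omitted. ∎

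### A.6 Proof of Proposition 6.9

We first treat two views. Let $n=4^r(4r+2)$ and consider the positions $0,\dots,4n-1$. The factors are an even position $X_1$, an odd position $X_2$, and a bit $U_i$ for each position $i$. The event $C$ requires that all ones lie strictly between $X_1$ and $X_2$, and that every maximal run of zeros strictly between them has even length.

*There is always an explanation with two classes.* For positive $P$, put $t_i=P(U_i=1)/P(U_i=0)$. For $x<y$, let $F(x,y)$ be the sum of $\prod_it_i^{u_i}$ over all strings $u$ on the positions strictly between $x$ and $y$ whose runs of zeros have even length. With $F(x,x)=0$ and $F(x,x+1)=1$, this satisfies Euler's continuant recurrence
$$F(x,y+1)=t_yF(x,y)+F(x,y-1).$$
Define $w_0=(1,0)$, $w_1=(0,1)$ and $w_{i+1}=t_iw_i+w_{i-1}$. By induction, $F(x,y)=(-1)^x\det(w_x,w_y)$. So for even $x$ and odd $y$, in either order,
$$P(C,X_1=x,X_2=y)=P(X_1=x)\,P(X_2=y)\,\det(w_x,w_y)\prod_iP(U_i=0).$$
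This matrix has rank at most two, and by continuity the same holds for every $P$. The columns of a nonnegative matrix of rank at most two are nonnegative combinations of two of its columns. This gives the explanation.

*There is no expansion of length $r$.* An expansion would give an identity
$$1_C\,1[X_1=x,X_2=y]=\sum_{k=1}^r\alpha_k(x,\omega_{J_k})\,\beta_k(y,\omega_{I\setminus J_k}).\tag{7}$$
Give each bit the type that records which $J_k$ contain it. By the pigeonhole principle, there are indices $q_1<\dots<q_{4r+2}$ such that the bits at positions $4q_a+1$ have one type and the bits at positions $4q_a+2$ have one type.

On each of these two sets of bits, independently, choose a uniform string with exactly $r$ ones. Set all other bits to zero, and choose $X_1$ and $X_2$ uniformly and independently. Under this distribution $\omega_{J_k}$ is independent of $\omega_{I\setminus J_k}$ for every $k$. So the expectation of (7) is a matrix of rank at most $r$.

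Now take $x=4q_a$ and $y=4q_b+3$ with $a\le2r+1<b$. The corresponding entry is a fixed positive multiple of the number of sequences
$$a\le i_1\le j_1<i_2\le j_2<\dots<i_r\le j_r\le b ,$$
which is $\binom{b-a+1+r}{2r}$. This is a polynomial of degree $2r$ in $b-a$. Any $2r+1$ distinct translates of it are linearly independent, and remain so when evaluated at $2r+1$ points. So the matrix has rank at least $2r+1$, a contradiction.

Finally, take $\lfloor r/2\rfloor$ copies of this space and one more factor that selects a copy. Views of unselected copies take a blank value, and $C$ requires the event of the selected copy. There is always an explanation with $r$ classes. Suppose that $S$ contains both views of some copy. Summing (1) over the other views, selecting that copy and fixing the other copies gives (7), which is impossible. So $S$ omits a view from every copy. ∎

## References

[1] S. Garrabrant, M. G. Mayer, M. Wache, L. Lang, S. Eisenstat, H. Dell. Factored space models: Towards causality between levels of abstraction. arXiv:2412.02579, 2024.

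[2] S. Garrabrant. Temporal inference with finite factored sets. arXiv:2109.11513, 2021.

[3] M. G. Mayer. A theory of structural independence. arXiv:2412.00847, 2024.

[4] S. Beckers, J. Y. Halpern. Abstracting causal models. *AAAI*, 2019.

[5] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18, 1977.

[6] E. S. Allman, C. Matias, J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

[7] B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

[8] J. Wentworth, D. Lorell. Natural latents: Latent variables stable across ontologies. arXiv:2509.03780, 2025.

[9] S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.

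[10] Z. Chen et al. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020, 2024.

[11] P. J. Cohen. On a conjecture of Littlewood and idempotent measures. *Amer. J. Math.* 82, 1960.

[12] S. Saraf, I. Volkovich. Black-box identity testing of depth-4 multilinear circuits. *STOC*, 2011.

[13] W. D. Brownawell, D. W. Masser. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 100, 1986.

[14] A. Schinzel. On the product of the conjugates outside the unit circle of an algebraic number. *Acta Arith.* 24, 1973.

[15] G. Höhn, N.-P. Skoruppa. Un résultat de Schinzel. *J. Théor. Nombres Bordeaux* 5, 1993.

[16] A. Lampert, G. Moshkovitz. Slice rank and partition rank of the determinant. Preprint, 2025.

[17] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[18] E. Bombieri, W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

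[19] N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
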